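\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
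\newcommand{\mC}{\mathbf{C}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[4]

\begin{document}

\title{Aggregation Weight Optimization with Near-Optimal Locality for Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), devices average their models over unreliable device-to-device links, and the aggregation weights decide how fast they agree. The best weights solve a fastest mixing problem that involves the whole network. In this paper, we determine how much of the network a device must see in order to approximate them. Consider $M$ devices whose link reliabilities differ by at most a factor $\kappa$. We prove that the best worst-case approximation ratio for the spectral gap from $r$-hop information is $1+M\min\{\kappa,r\}/r^2$, up to a factor $\mathcal{O}(\log^4M)$. In particular, when the reliabilities are comparable, $\mathcal{O}_\epsilon(\sqrt M\log^2M)$ hops give a $(1+\epsilon)$-approximation on every network, whatever its diameter, and $\Omega(\sqrt M)$ hops are necessary. If neighborhoods grow subquadratically, a radius independent of $M$ suffices, and this fails at quadratic growth. The algorithm solves semidefinite programs on random clusters and needs no global eigenvector. It rests on a structural theorem: every network has a single choice of weights that matches all other choices in all directions at once, up to a factor $1+\epsilon$ and an additive relaxation time nearly linear in its size.
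\end{abstract}

\section{Introduction}
Decentralized federated learning (DFL) trains a shared model without a parameter server. Each device alternates gradient steps with a weighted average of the models that it receives over device-to-device (D2D) links. Standard convergence bounds depend on the network through the spectral gap of this averaging step \cite{lian,koloskova}, and the gap depends on the aggregation weights. With perfect links, maximizing it is the fastest mixing Markov chain problem \cite{bdx,xiaoboyd}. With unreliable links, the weights must also account for the success probability of each link \cite{ye}.

This design problem is convex, but its input is the entire network, which no device knows. One response is to use a formula in the degrees of neighboring devices, such as the Metropolis--Hastings rule \cite{bdx}. This needs almost no communication and can lose a factor proportional to the number of devices. The other response is to run a distributed solver. Boyd \emph{et al.} \cite{gossip} combined subgradient steps with the decentralized eigenvector computation of \cite{kempe}. Zhai \emph{et al.} \cite{zhai}, whose work is our starting point, developed this approach for DFL over unreliable links. Other solvers use the alternating direction method of multipliers \cite{rokade}, or a Schatten norm objective whose gradient is available from a few hops \cite{elchamie}.

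In these solvers each message travels one hop, but the iterations carry information across the network. In \cite{zhai}, for example, every inner iteration contains a network-wide normalization. They therefore leave open whether near-optimal weights are determined by local information at all. The closest result we know is that of Jafarizadeh and Jamalipour \cite{branches}, who showed that the optimal weights on certain special branches do not depend on the rest of the network. Trade-offs between locality and accuracy are well understood for covering and packing linear programs \cite{kmw}, but these have additive objectives, whereas one badly weighted link can destroy a spectral gap. To our knowledge, no constant-factor approximation of the fastest mixing problem on general networks was known with a radius sublinear in the network size.

In this paper, we determine the trade-off up to logarithmic factors. For $M$ devices with comparable link reliabilities, the price of seeing only $r$ hops is about $1+M/r^2$. Slightly beyond $r=\sqrt M$, the loss can be made arbitrarily small, even when the diameter is of order $M$. Unequal reliabilities raise the critical radius to about $\min\{\sqrt{\kappa M},M\}$, where $\kappa$ is the ratio of the largest to the smallest reliability. The main step is to show that every subnetwork has \emph{universal} weights, which are nearly optimal for all slow modes at once, and that a semidefinite program (SDP) finds them. The proof combines a fixed-point argument with a collision estimate from kinetic theory \cite{bony,serre} and the $Q$-aggregation estimator from statistics \cite{dai}.

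The paper proceeds as follows. Section II gives the model. Section III states the assumptions and the main results. Section IV presents universal weights and the algorithm. Section V constructs the networks that give the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

\textit{Notations:} We write $[M]=\{1,\dots,M\}$. Vectors and matrices are bold. The symbol $\norm{\cdot}$ is the Euclidean or Frobenius norm, $\preceq$ is the positive semidefinite order, and $(\cdot)^+$ is the pseudoinverse. We write $\va^{\otimes2}=\va\va^\T$. This map is convex for $\preceq$, so Jensen's inequality applies to it. The letter $C$ denotes an absolute constant that may change between occurrences.

\section{System Model}
We use the model of \cite{ye,zhai}. A network consists of $M\ge3$ devices and a set of undirected links. Link $e=\{i,j\}$ has reliability $p_e\in(0,1]$. The hop distance is $\dist(i,j)$, and $B(i,r)=\{j:\dist(i,j)\le r\}$. The vector $\vb_e$ has entries $1$ and $-1$ at the two ends of $e$ and is zero elsewhere.

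\begin{table}[t]
\centering
\caption{Main Symbols}
\footnotesize
\begin{tabular}{@{}l|l@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$p_{\min}$; $p_{\max}$ & Smallest and largest link reliability\\
$\cW$ & Set of feasible weight vectors\\
$\mL_\vw$; $\cE_\vw$ & Expected Laplacian; its quadratic form\\
$\mu(\vw)$; $\mu^*$ & Second smallest eigenvalue of $\mL_\vw$; its maximum\\
$\gamma(\vw)$; $\gamma^*$ & Spectral gap $1-\rho(\overline{\mW})$; its maximum\\
$r$; $\Lambda$ & Radius of a view; bound on $|B(i,r)|$\\
$\alpha(M,r,\kappa)$ & Best worst-case ratio of an $r$-local rule\\
\bottomrule
\end{tabular}
\end{table}

The aggregation weights form a symmetric doubly stochastic matrix. Only its entries on links matter, so the feasible set is
\begin{equation}
\cW=\Big\{\vw\ge0:\ \sum_{e\ni i}w_e\le1\ \text{ for every device } i\Big\}.
\end{equation}
Let $s_e^{(t)}\in\{0,1\}$ indicate whether link $e$ works in training round $t$. A device uses its own model in place of each lost one. If the columns of $\mX^{(t)}$ and $\mathbf G^{(t)}$ are the local models and stochastic gradients, training with step size $\lambda$ is
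\begin{align}
\mX^{(t+1)}&=\mX^{(t)}\widehat{\mW}^{(t)}-\lambda\mathbf G^{(t)},\\
\widehat{\mW}^{(t)}&=\mI-\sum_es_e^{(t)}w_e\vb_e\vb_e^\T.
\end{align}
The expected mixing matrix is $\overline{\mW}=\mI-\mL_\vw$, where
\begin{equation}
\mL_\vw=\sum_ep_ew_e\vb_e\vb_e^\T,\qquad \cE_\vw(\vf)=\vf^\T\mL_\vw\vf .
\end{equation}
Let $\rho(\cdot)$ be the spectral radius on $\one^\perp$, and let $\mu(\vw)$ be the second smallest eigenvalue of $\mL_\vw$. The design problem of \cite{zhai} is to maximize over $\cW$ the gap
\begin{equation}\label{gap}
\gamma(\vw)=1-\rho(\overline{\mW})=\min\{\mu(\vw),\,2-\lambda_{\max}(\mL_\vw)\}.
\end{equation}
For $p_e\equiv1$ this is the problem of \cite{bdx}. We denote the maxima of $\gamma$ and $\mu$ by $\gamma^*\le\mu^*$. Since $0\preceq\mL_\vw\preceq2\mI$, every $\vw\in\cW$ and $\eta\in[0,1]$ satisfy
\begin{equation}\label{lazy}
\begin{aligned}
\gamma((1-\eta)\vw)&\ge\min\{(1-\eta)\mu(\vw),\,2\eta\},\\
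\gamma(\vw/2)&=\mu(\vw)/2 .
\end{aligned}
\end{equation}

\section{Locality Analysis}
We make the following assumptions.

\begin{assumption}\label{as1}
{\rm (Random links) The link states are independent and identically distributed across rounds, with $\E s_e^{(t)}=p_e$. They may be dependent within a round.}
\end{assumption}

\begin{assumption}\label{as2}
{\rm (Connectivity and spread) The network is connected, and $p_{\max}/p_{\min}\le\kappa$ for some $\kappa\in[1,\infty]$.}
\end{assumption}

The information available to a device is that of the LOCAL model \cite{linial}.

\begin{definition}
{\rm Devices have distinct labels and independent random bits. The \emph{$r$-view} of device $i$ consists of the devices in $B(i,r)$, their random bits, and all links incident to them, with reliabilities and endpoint labels. In an \emph{$r$-local rule}, each device computes the weights of its links from its $r$-view and from common parameters such as $M$. The two ends of each link must agree, and the result must lie in $\cW$. The \emph{ratio} of the rule on a network is $\gamma^*/\E\gamma(\vw)$.}
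\end{definition}

Every protocol that produces feasible weights after $r$ rounds of D2D communication is such a rule, whatever the size of its messages. Let $\alpha(M,r,\kappa)$ be the infimum, over $r$-local rules, of the worst ratio on $M$-device networks satisfying Assumption~\ref{as2}.

\begin{theorem}\label{main}
For all integers $M\ge3$ and $r\ge1$ and all $\kappa\in[1,\infty]$,
\begin{align}
\alpha(M,r,\kappa)&\ge\frac1C\Big(1+\frac{M\min\{\kappa,r\}}{r^2}\Big),\label{mainlow}\\
\alpha(M,r,\kappa)&\le C\Big(1+\frac{M\min\{\kappa,r\}}{r^2}\ln^4M\Big).\label{mainup}
\end{align}
\end{theorem}

The lower bound follows from Proposition~\ref{tree} and $\alpha\ge1$. For $\kappa>r$, the upper bound follows from Proposition~\ref{anyp}. For $\kappa\le r$, it is the case $\Lambda=M$, $\epsilon=1$ of the next theorem, which is proved in Appendix~\ref{appB}.

\begin{theorem}\label{scheme}
Let $\epsilon\in(0,1]$, $r\ge1$ and $\Lambda\ge3$. Suppose that Assumption~\ref{as2} holds and that $|B(i,r)|\le\Lambda$ for all $i$. Then Algorithm~\ref{alg} is $r$-local, and its output satisfies
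\begin{equation}\label{schemebound}
\frac{\gamma^*}{\E\gamma(\vw)}\le(1+\epsilon)\Big(1+\frac{C\sqrt{\kappa\Lambda}\,\ln^2\Lambda}{\epsilon^4\,r}\Big)^2 .
\end{equation}
\end{theorem}

\begin{remark}
{\rm With $\Lambda=M$, a radius of order $\epsilon^{-5}\sqrt{\kappa M}\ln^2M$ gives ratio $1+\epsilon$. This radius involves neither the diameter nor $\gamma^*$. More generally, the radius needed for a ratio $\alpha\in[2,M]$ is
\[
\min\big\{\sqrt{\kappa M/\alpha},\ M/\alpha\big\}
\]
up to a factor $\mathcal O(\ln^2M)$. Thus a constant ratio needs about $\sqrt M$ hops with equally reliable links, and $\Omega(M)$ hops with arbitrary reliabilities.}
\end{remark}

\begin{remark}\label{growth}
{\rm Suppose that $\kappa<\infty$ and $|B(i,s)|\le c_0s^\delta$ for all $i$ and $s\ge1$, with $\delta<2$. Then the fraction in \eqref{schemebound} tends to zero as $r$ grows. Ratio $1+\epsilon$ is therefore reached at a radius that depends only on $c_0,\delta,\kappa,\epsilon$. Proposition~\ref{torus} shows that this is false for $\delta=2$.}
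\end{remark}

The learning bound of \cite{zhai} is expressed through $\overline{\mW^2}=\E\{(\widehat{\mW}^{(t)})^2\}$, and \eqref{gap} is introduced there as a surrogate for large $M$. The following elementary comparison holds for every $M$.

\begin{proposition}
Theorem~\ref{main} remains true when $\gamma$ is replaced by $\gamma_2(\vw)=1-\rho(\overline{\mW^2})$.
\end{proposition}
\begin{proof}
From $\overline{\mW^2}\succeq\overline{\mW}^2$ we get $\gamma_2(\vw)\le2\gamma(\vw)$. With the weights $\vw/2$ we have $0\preceq\widehat{\mW}^{(t)}\preceq\mI$, hence $0\preceq\overline{\mW^2}\preceq\overline{\mW}$ and $\gamma_2(\vw/2)\ge\gamma(\vw)/2$. The best ratios for the two objectives thus differ by at most a factor $4$.
\end{proof}

\section{Local Weight Optimization}

\subsection{Motivation}
A device must divide a unit budget among its links. The right division appears to depend on the slowest eigenvector of the whole network, which the device cannot see. We therefore look for a division that is good for every vector that could be slow.

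The reason such a division exists is that sufficiently slow modes are locally one-dimensional. After a small perturbation, their differences along the links of a typical device are nearly proportional, so they all favor the same links. Hino \cite{hino} proved a related fact for diffusions on certain self-similar fractals, whose martingale dimension is one when their spectral dimension is below two. We need a quantitative version for arbitrary graphs, in which the weights themselves are free.

\subsection{Universal Weights}
Consider a subnetwork with $n$ devices, not necessarily connected, with its own $\cW$ and $\mL_\vw$. For a tolerance $\epsilon$, we introduce the following SDP in $\beta$, $\vw$, $\mK\in\R^{n\times n}$ and symmetric $\mY_1,\dots,\mY_n\in\R^{n\times n}$:
\begin{subequations}\label{sdp}
\begin{align}
\min\ \ &\beta\\
\text{s.t.}\ \ &\vw\in\cW,\qquad \mY_i\succeq0\quad\forall i,\label{sdp1}\\
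&\begin{bmatrix}\mY_i+\mY_j&\sqrt{p_e}\,\mK^\T\vb_e\\ \sqrt{p_e}\,\vb_e^\T\mK&1\end{bmatrix}\succeq0\quad\forall e=\{i,j\},\label{sdp2}\\
&\begin{bmatrix}(1+\epsilon)\mL_\vw-\sum_i\mY_i&(\mI-\mK)^\T\\ \mI-\mK&\beta\mI\end{bmatrix}\succeq0 .\label{sdp3}
\end{align}
\end{subequations}
A feasible point stays feasible when $\beta$ increases. By \eqref{sdp1} and \eqref{sdp2}, every $\vv\in\cW$ satisfies $\cE_\vv(\mK\vf)\le\sum_i\vf^\T\mY_i\vf$. For $\beta>0$, the Schur complement in \eqref{sdp3} then gives
\begin{equation}\label{cert}
\cE_\vv(\mK\vf)+\frac1\beta\norm{\vf-\mK\vf}^2\le(1+\epsilon)\,\cE_\vw(\vf)
\end{equation}
for all $\vf\in\R^n$ and all $\vv\in\cW$. So a vector that is slow for $\vw$ lies close to a vector that is slow for \emph{every} feasible choice of weights. Our main structural result, proved in Appendix~\ref{appA}, is that $\beta$ can always be nearly linear in $n$.

\begin{theorem}\label{universal}
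Let $\epsilon\in(0,1]$. For every subnetwork with $n$ devices and link reliabilities at least $p_{\min}$, problem \eqref{sdp} has a feasible point with
\begin{equation}\label{beta}
\beta=\beta(n,\epsilon):=\frac{8\,n\ln^2(3n)}{p_{\min}\,(\epsilon/20)^6}.
\end{equation}
\end{theorem}

The following consequence explains the word universal. Let $\mu_k(\vw)$ be the $k$-th smallest eigenvalue of $\mL_\vw$.

\begin{proposition}\label{green}
Let $\vw$ and $\beta$ be as in Theorem~\ref{universal}. For every $\vv\in\cW$ with $\mu(\vv)>0$, we have $\mu(\vw)>0$ and
\begin{equation}\label{greeneq}
\mL_\vw^+\preceq(1+\epsilon)(\mL_\vv^++\beta\mI).
\end{equation}
In particular, $1/\mu_k(\vw)\le(1+\epsilon)(1/\mu_k(\vv)+\beta)$ for all $k\ge2$.
\end{proposition}
\begin{proof}
Let $\vg\perp\one$, and write $\vf=\mK\vf+(\vf-\mK\vf)$. The Cauchy--Schwarz inequality and \eqref{cert} give
\[
(\vg^\T\vf)^2\le(\vg^\T\mL_\vv^+\vg+\beta\norm{\vg}^2)(1+\epsilon)\cE_\vw(\vf).
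\]
The choice $\vf=\vg$ shows that $\mu(\vw)>0$, and $\vf=\mL_\vw^+\vg$ gives \eqref{greeneq}. The last claim follows from the min-max principle.
\end{proof}

\begin{remark}
{\rm For fixed $\epsilon$, the additive term is optimal up to the logarithms. On a star with reliability $p$, some link $e$ has $w_e\le1/(n-1)$. Testing \eqref{greeneq} on $\vb_e$ and letting $v_e\to1$ gives $\beta\ge(n-3)/(4p)$.}
\end{remark}

\subsection{Distributed Clustering}\label{cluster}
We apply \eqref{sdp} to the random clusters of Calinescu, Karloff and Rabani \cite{ckr}, with a ball-growth analysis as in \cite{mendel}. Fix positive integers $\ell$ and $R$ with $6R\ell\le r$. Each device draws an independent uniform rank in $[0,1]$. For $k\in[R]$, device $i$ takes as its leader the device of smallest rank in $B(i,(2k-1)\ell)$. Devices with the same leader form a cluster of the $k$-th partition. A link is \emph{cut} if its ends lie in different clusters. Device $i$ is \emph{padded} if its cluster contains $B(i,\ell)$.

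\begin{lemma}\label{pad}
Suppose that $|B(i,r)|\le\Lambda$ for all $i$. Each cluster has at most $\Lambda$ devices, and each member can determine it from its $r$-view. Moreover,
\begin{align}
&\frac1R\sum_{k=1}^R\Pr(i\text{ is padded in partition }k)\notag\\
&\qquad\ge\frac1R\sum_{k=1}^R\frac{|B(i,(2k-2)\ell)|}{|B(i,2k\ell)|}\ge1-\frac{\ln\Lambda}R .\label{padeq}
\end{align}
\end{lemma}
\begin{proof}
Let $s=(2k-1)\ell\le r/3$. The cluster of $i$ lies within distance $s$ of its leader, hence in $B(i,2s)$. The leaders of all devices in that ball are determined by $B(i,3s)$.

If the smallest rank in $B(i,s+\ell)$ belongs to $B(i,s-\ell)$, then every device in $B(i,\ell)$ selects it. This gives the first inequality. The product of the $R$ ratios telescopes and is at least $1/\Lambda$, so their mean is at least $\Lambda^{-1/R}\ge1-(\ln\Lambda)/R$.
\end{proof}

\subsection{Cluster Averaging Algorithm}
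Algorithm~\ref{alg} averages the universal weights of the clusters over many partitions.

\begin{algorithm}[htb]
\caption{Cluster Averaging of Universal Weights}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\eta=\epsilon/10$, $R=\lceil(\ln\Lambda)/\eta\rceil$, $\ell=\lfloor r/(6R)\rfloor$, and $m=\lceil\eta^{-2}\ln(M/\eta)\rceil$.
\STATE Each device draws $m$ ranks and collects its $r$-view.
\STATE If the diameter is at most $r$, output a maximizer of \eqref{gap} and stop.
\STATE If $\ell=0$, output $w_e=1/(2\Lambda)$ on every link and stop.
\FOR{each draw of ranks and each $k\in[R]$}
\STATE Form the corresponding partition $\omega$.
\STATE Solve \eqref{sdp} with tolerance $\eta$ on the subnetwork induced by each cluster. Let $\vw^\omega$ consist of these weights, with zero on cut links.
\ENDFOR
\ENSURE $\vw=(1-\eta)\bar\vw$, where $\bar\vw=\frac1{mR}\sum_\omega\vw^\omega$.
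\end{algorithmic}
\end{algorithm}

\begin{remark}\label{islocal}
{\rm Only step 2 uses communication. In step 3, a device that sees a link leaving $B(i,r)$ knows that the diameter exceeds $r$, and any other device sees the whole network. All devices therefore take the same branch. They break ties among optimal solutions by a common deterministic rule, so the ends of each link agree. The output is feasible because $\cW$ is convex and contains $0$.}
\end{remark}

\subsection{Complexity and Arbitrary Reliabilities}
Each device solves at most $mR$ SDPs of size polynomial in $\Lambda$. The views can be collected over the unreliable links themselves by forwarding everything in each round. Along a fixed shortest path, information advances with probability at least $p_{\min}$ per round. By a Chernoff bound and a union bound over pairs of devices, $\mathcal O((r+\ln M)/p_{\min})$ rounds suffice with probability at least $1-1/M$.

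For $\kappa>r$, a different cluster problem gives a bound that does not involve the reliabilities. It is described and analyzed in Appendix~\ref{appC}.

\begin{proposition}\label{anyp}
For all $M\ge3$ and $r\ge1$,
\[
\alpha(M,r,\infty)\le6+144\,(M\ln M)/r .
\]
\end{proposition}

\section{Worst-Case Networks}

\subsection{Trees with One Heavy Branch}
\begin{proposition}\label{tree}
For all $M\ge3$, $r\ge1$ and $\kappa\in[1,\infty]$,
\[
\alpha(M,r,\kappa)\ge\frac{M\min\{\kappa,r\}}{864\,r^2}.
\]
This holds even if the network is known to be a tree.
\end{proposition}
\begin{proof}
We may assume $M\ge4(r+1)$, since otherwise the bound is below $1$. Let $\kappa'=\min\{\kappa,r\}$ and $\Delta=\lfloor M/(2r+2)\rfloor\ge2$. Then $M/3\le\Delta(r+1)\le M/2$. Join a hub $o$ to one end of each of $\Delta$ paths with $r+1$ devices. Attach all remaining devices as leaves to the far end of one path, which we call heavy. The links at the hub have reliability $1/\kappa'$, and all others have reliability $1$.

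We first bound $\gamma^*$. Let $n_e$ be the number of devices behind hub link $e$. Give weight $n_e/(4M)$ to that link, $1/4$ to each path link, and $1/(4M)$ to each leaf link. This vector $\vv$ lies in $\frac12\cW$, so $\gamma(\vv)=\mu(\vv)$. For any $\vf$, put $\delta_e=\vb_e^\T\vf$. The Cauchy--Schwarz inequality along the route from $o$ to each device gives
\begin{align*}
\sum_i(f_i-f_o)^2&\le3\Big(\sum_{\rm hub}n_e\delta_e^2+rM\sum_{\rm path}\delta_e^2+\sum_{\rm leaf}\delta_e^2\Big)\\
&\le12Mr\,\cE_\vv(\vf).
\end{align*}
For $\vf\perp\one$, the left side is at least $\norm{\vf}^2$. Hence $\gamma^*\ge1/(12Mr)$.

The $r$-view of the hub does not depend on which path is heavy. Some hub link $e$ therefore has $\E w_e\le1/\Delta$ in all $\Delta$ networks. Make its path heavy, and let $U$ be the set of devices on the hub's side of $e$. Then $|U|=1+(\Delta-1)(r+1)\in[M/6,M/2]$. The centered indicator of $U$ has squared norm at least $M/12$ and energy $w_e/\kappa'$. Thus $\E\gamma(\vw)\le12/(\kappa'\Delta M)$. The ratio is at least $\kappa'\Delta/(144r)$, and $\Delta\ge M/(6r)$.
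\end{proof}

\subsection{Networks with Quadratic Growth}
A two-dimensional torus has $|B(i,s)|\le5s^2$. The next result shows that, on tori, any fixed ratio below $2$ requires radius $\Omega(\sqrt M)$. The exponent in Remark~\ref{growth} is therefore sharp.

\begin{proposition}\label{torus}
Let $a\ge2r+3$ and $b=ka$, with integers $a$ and $k\ge1$. Give every link of the $a\times b$ torus reliability $1/2$. For some labeling of the devices, any given $r$-local rule has ratio at least $2/(1+3/k^2)$.
\end{proposition}
\begin{proof}
Here $\mL_\vw\preceq\mI$, so $\gamma=\mu$. Put $\theta_a=4\sin^2(\pi/a)$ and $\theta_b=4\sin^2(\pi/b)$. Weight $u$ in the long direction and $1/2-u$ in the short direction gives the gap $\frac12\min\{u\theta_b,(1/2-u)\theta_a\}$. Optimizing $u$ yields $\gamma^*\ge\theta_a\theta_b/(4\theta_a+4\theta_b)$.

Now label the devices uniformly at random. The law of each $r$-view is invariant under a quarter turn. The four links of a device thus have the same expected weight, which is at most $1/4$. The test vector $f_{(x,y)}=\cos(2\pi y/b)$ gives $\E\gamma(\vw)\le\theta_b/8$. For some labeling, the ratio is then at least $2/(1+\theta_b/\theta_a)$. Finally, $\theta_b/\theta_a\le(\pi a/(2b))^2\le3/k^2$.
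\end{proof}

\section{Conclusions}
We determined, up to logarithmic factors, how well the fastest mixing aggregation weights can be approximated from $r$-hop information. With comparable link reliabilities, the critical radius is about $\sqrt M$, and it is independent of $M$ under subquadratic growth. With arbitrary reliabilities, it is linear in $M$. The positive results come from weights that serve all slow modes of a subnetwork at once. Our bounds concern the worst case, their constants are large, and the algorithm exchanges whole neighborhoods. It remains open whether the logarithms can be removed and whether short messages can achieve the same number of rounds.

\appendices

\section{Proof of Theorem~\ref{universal}}\label{appA}
As in the usual dual of the fastest mixing problem \cite{bdx,roch}, we place the devices at points of a Euclidean space. For $\mX=[\vx_1,\dots,\vx_n]\in\R^{n\times n}$, define
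\begin{gather*}
\va_e(\mX)=\sqrt{p_e}\,\mX\vb_e,\qquad \cE_\vw(\mX)=\sum_ew_e\norm{\va_e(\mX)}^2,\\
\nu(\mX)=\max_{\vw\in\cW}\cE_\vw(\mX).
\end{gather*}
For any family $\va=(\va_e)$ of vectors indexed by links, let $N(\va)$ be the minimum of $\sum_i\Tr\mY_i$ over matrices $\mY_i\succeq0$ with $\va_e^{\otimes2}\preceq\mY_i+\mY_j$ for all $e=\{i,j\}$. Put $N(\mX)=N(\va(\mX))$. The function $\sqrt N$ is subadditive, because $(\va+\vb)^{\otimes2}\preceq(1+t)\va^{\otimes2}+(1+1/t)\vb^{\otimes2}$ for all $t>0$.

We will show that every configuration can be moved slightly so that its value of $N$ is barely larger than its original value of $\nu$. A first move nearly aligns the link vectors at each device. A second move makes the remaining misalignment effectively low-dimensional.

\subsection{Forces in Equilibrium Are Nearly Collinear}
For vectors at angle $\phi$, define $\tau(\va,\vb)=\norm{\va}\norm{\vb}\sin^2\phi$, with $\tau=0$ if either vector vanishes. This function is continuous, symmetric and absolutely homogeneous in each argument. The next lemma is a dimension-free form of the planar estimate for graph-supported tensors in \cite[Sec.~4]{serre}. We prove it using the interaction functional of Bony \cite{bony}.

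\begin{lemma}\label{force}
Let $c_e\ge0$. Put $\vf_{i,e}=c_e(\vx_j-\vx_i)$ for $e=\{i,j\}$, and $\vd_i=-\sum_{e\ni i}\vf_{i,e}$. Then
\begin{equation}
\sum_i\sum_{e,e'\ni i}\tau(\vf_{i,e},\vf_{i,e'})\le\pi\Big(\sum_i\norm{\vd_i}\Big)^2,
\end{equation}
where the inner sum is over ordered pairs.
\end{lemma}
\begin{proof}
Let $\vg,\vg'$ be independent standard Gaussian vectors, and map $\vx$ to $\tilde\vx=(\vg^\T\vx,\vg'^\T\vx)$. We call the first coordinate time and the second position. Draw the segment from $\tilde\vx_i$ to $\tilde\vx_j$ for each link with $\vf_{i,e}\ne0$. Draw a ray from $\tilde\vx_i$ in direction $\tilde\vd_i$ for each $\vd_i\neq0$. Call these segments and rays \emph{strands}. Almost surely, time is nonconstant along every strand.

Give strand $k$ the vector $(m_k,q_k)=\pm\tilde\vf_{i,e}$ or $\pm\tilde\vd_i$, with the sign chosen so that $m_k>0$. Its position $s_k(t)$ has slope $q_k/m_k$. At every point of the plane, the vectors of the arriving strands and those of the departing strands have the same sum. Indeed, $\vd_i+\sum_e\vf_{i,e}=0$ for each device mapped to that point, and a strand passing through is counted on both sides.

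Sum over ordered pairs of strands present at time $t$ to define
\[
I(t)=\sum_{k,l}\sgn\big(s_k(t)-s_l(t)\big)(q_km_l-q_lm_k).
\]
This function is piecewise constant with finitely many jumps. At a jump time, group the strands by their position. The contribution of two different groups is bilinear in their vector sums, so it does not change. A pair in the same group contributes $-|q_km_l-q_lm_k|$ just before this time if both strands arrive. It contributes $|q_km_l-q_lm_k|$ just after this time if both depart.

Thus $I$ is nondecreasing. Its total increase includes $|\det(\tilde\vf_{i,e},\tilde\vf_{i,e'})|$ for every triple $(i,e,e')$ such that $\vg^\T\vf_{i,e}$ and $\vg^\T\vf_{i,e'}$ have the same sign. Let $\Sigma$ be the sum of these terms. For large $|t|$ only rays are present, and each ray is present at only one end of time. Therefore
\begin{equation}\label{sweep}
\Sigma\le I(+\infty)-I(-\infty)\le\sum_{i,j}|\det(\tilde\vd_i,\tilde\vd_j)| .
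\end{equation}

For linearly independent $\va,\vb$ at angle $\phi$, we have $|\det(\tilde\va,\tilde\vb)|=\norm{\va}\norm{\vb}\sin\phi\,|\det\boldsymbol\Gamma|$. Here the rows of $\boldsymbol\Gamma$ are the orthonormal coordinates of the projections of $\vg,\vg'$ on their span. The variable $|\det\boldsymbol\Gamma|$ has mean $\sqrt{\pi/2}\sqrt{2/\pi}=1$ and is independent of the direction of the first row. The equal-sign event depends only on that direction, and its probability is $1-\phi/\pi\ge(\sin\phi)/\pi$. Taking expectations in \eqref{sweep} proves the lemma.
\end{proof}

\subsection{A Nearly Nonexpansive Smoothing Map}
We next take a Gaussian average of the $Q$-aggregation estimator. The risk bound \eqref{risk} is the known one from \cite{dai}, and we include its short proof.

\begin{lemma}\label{smooth}
Let $\vx_1,\dots,\vx_n\in\R^n$, $\sigma>0$, $\eta\in(0,1/2]$, and $d=2\ln(3n)/\eta$. There are a smooth map $T:\R^n\to\R^n$ with Jacobian $\mJ$, and matrices $\mC_i\succeq0$ with $\Tr\mC_i\le d$, with the following properties. The operator norm of $\mJ$ is at most $1/(1-\eta)$, and $\norm{T(\vx_i)-\vx_i}^2\le\sigma^2d$. If $\norm{\vx-\vx_i}^2\le s\sigma^2$ with $s\le1$, then for every $\vq$,
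\begin{align}
(\mJ(\vx)\vq)^{\otimes2}&\preceq6\norm{\vq}^2\mC_i,\label{jac1}\\
\big((\mJ(\vx)-\mJ(\vx_i))\vq\big)^{\otimes2}&\preceq5s\norm{\vq}^2\mC_i.\label{jac2}
\end{align}
\end{lemma}
\begin{proof}
For a probability vector $\xi$, let $\vm_\xi=\sum_k\xi_k\vx_k$ and
\[
Q_\vx(\xi)=(1-\eta)\norm{\vx-\vm_\xi}^2+\eta\sum_k\xi_k\norm{\vx-\vx_k}^2 .
\]
Let $\hat\xi$ be a minimizer and $\hat\vm(\vx)=\vm_{\hat\xi}$. First-order optimality gives
\begin{equation}\label{strong}
Q_\vx(\xi)\ge Q_\vx(\hat\xi)+(1-\eta)\norm{\vm_\xi-\hat\vm(\vx)}^2 .
\end{equation}
In particular, $\hat\vm(\vx)$ is unique. Apply \eqref{strong} at $\vx$ and at $\vx'$, each with the minimizer of the other, and add. This yields
\[
(\vx-\vx')^\T(\hat\vm(\vx)-\hat\vm(\vx'))\ge(1-\eta)\norm{\hat\vm(\vx)-\hat\vm(\vx')}^2 .
\]
Hence $\hat\vm$ is $1/(1-\eta)$-Lipschitz. So is the smooth map $T(\vx)=\E\,\hat\vm(\vx+\sigma\vg)$, where $\vg$ is standard Gaussian.

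Fix $i$ and translate so that $\vx_i=0$. Taking $\xi$ in \eqref{strong} to be the point mass at $i$ gives
\[
2(1-\eta)\norm{\hat\vm(\sigma\vg)}^2\le\max_kU_k,
\]
where $U_k=2\sigma\vg^\T\vx_k-\eta\norm{\vx_k}^2$. Since $\E\exp(\eta U_k/(2\sigma^2))=1$ for each $k$, Jensen's inequality gives
\begin{equation}\label{risk}
\E\norm{\hat\vm(\sigma\vg)}^2\le\E\max_kU_k\le2\sigma^2(\ln n)/\eta\le\sigma^2d .
\end{equation}
This bounds the displacement of $\vx_i$. Put $\boldsymbol\zeta=\hat\vm(\sigma\vg)/\sigma$ and $\mC_i=\E\,\boldsymbol\zeta^{\otimes2}$, so that $\Tr\mC_i\le d$.

A change of variables gives $T(\sigma\vk)=\sigma\E[\boldsymbol\zeta\,e^{\vk^\T\vg-\norm{\vk}^2/2}]$. Differentiating, we obtain
\[
\mJ(\sigma\vk)\vq=\E[\boldsymbol\zeta\psi_\vk],\qquad \psi_\vk=e^{\vk^\T\vg-\norm{\vk}^2/2}\,\vq^\T(\vg-\vk).
\]
Gaussian integration gives
\[
\E\psi_\vk^2=e^{\norm{\vk}^2}\big(\norm{\vq}^2+(\vq^\T\vk)^2\big),\qquad \E\psi_\vk\psi_0=\norm{\vq}^2 .
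\]
For $\norm{\vk}^2\le s\le1$, it follows that $\E\psi_\vk^2\le6\norm{\vq}^2$ and
\[
\E(\psi_\vk-\psi_0)^2\le(e^s(1+s)-1)\norm{\vq}^2\le5s\norm{\vq}^2 .
\]
Finally, $(\E[\boldsymbol\zeta\psi])^{\otimes2}\preceq\E[\psi^2]\,\mC_i$ for any square-integrable $\psi$, by the Cauchy--Schwarz inequality in each direction. This proves \eqref{jac1} and \eqref{jac2}.
\end{proof}

\subsection{Moving a Configuration}
\begin{lemma}\label{key}
Let $\beta$ be given by \eqref{beta}. For every $\mX_0\in\R^{n\times n}$ there is $\mX'\in\R^{n\times n}$ with
\[
N(\mX')+\frac1\beta\norm{\mX'-\mX_0}^2\le(1+\epsilon)\nu(\mX_0).
\]
\end{lemma}
\begin{proof}
Put $\eta=\epsilon/20$ and $d=2\ln(3n)/\eta$, so that $\beta=2nd^2/(p_{\min}\eta^4)$. Let $A=\nu(\mX_0)$. If $A=0$, take $\mX'=\mX_0$. Assume now that $A>0$.

\emph{Step 1: a fixed point.} For $(\vu,\vv)\in\cW^2$, set
\begin{gather*}
\vw=(1-\eta)\vu+\eta\vv,\qquad \mX=\mX_0(\mI+\beta\mL_\vw)^{-1},\\
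\va_e=\va_e(\mX),\qquad t_e=\sum_{i\in e}\sum_{e'\ni i}u_{e'}\,\tau(\va_e,\va_{e'}).
\end{gather*}
These quantities are continuous in $(\vu,\vv)$. The correspondence
\[
(\vu,\vv)\mapsto\operatorname*{argmax}_{\vu'\in\cW}\sum_eu'_e\norm{\va_e}^2\times\operatorname*{argmax}_{\vv'\in\cW}\sum_ev'_et_e
\]
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\vu,\vv)$, which we use from now on. The part $\vv$ puts weight on misaligned links, so that Lemma~\ref{force} will also control links that $\vu$ does not use.

The matrix $\mX$ minimizes $\cE_\vw(\cdot)+\norm{\cdot-\mX_0}^2/\beta$, and $\cE_\vw(\mX)\ge(1-\eta)\cE_\vu(\mX)=(1-\eta)\nu(\mX)$. Comparing with $\mX_0$ gives
\begin{equation}\label{prox}
(1-\eta)\nu(\mX)+\frac1\beta\norm{\mX-\mX_0}^2\le A .
\end{equation}
In particular, $\nu(\mX)\le2A$.

Apply Lemma~\ref{force} with $c_e=p_ew_e$. Then $\vf_{i,e}=\pm w_e\sqrt{p_e}\,\va_e$, and the $\vd_i$ are the columns of $\mX\mL_\vw=(\mX_0-\mX)/\beta$. By \eqref{prox}, $(\sum_i\norm{\vd_i})^2\le nA/\beta$. Since $w_ew_{e'}\ge\eta(1-\eta)(v_eu_{e'}+u_ev_{e'})$, the left side in Lemma~\ref{force} is at least $\eta p_{\min}\sum_ev_et_e$. Therefore
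\begin{equation}\label{mis}
\max_{\vv'\in\cW}\sum_ev'_et_e=\sum_ev_et_e\le\frac{\pi nA}{\beta\eta p_{\min}}\le\frac{\eta^2A}d .
\end{equation}

\emph{Step 2: decomposing the link vectors.} Linear programming duality for the two maximizations gives numbers $y_i,z_i\ge0$ such that, for all $e=\{i,j\}$,
\begin{equation}\label{duals}
\begin{aligned}
\norm{\va_e}^2&\le y_i+y_j,&\quad \sum_iy_i&=\nu(\mX),\\
t_e&\le z_i+z_j,& \sum_iz_i&\le\eta^2A/d .
\end{aligned}
\end{equation}
Suppose that $y_i>0$. By complementary slackness, $\sum_{e'\ni i}u_{e'}=1$, and every $e'\ni i$ with $u_{e'}>0$ has $\norm{\va_{e'}}^2\ge y_i$. Define
\[
\mPi_i=\sum_{e'\ni i:\ u_{e'}>0}u_{e'}\,\va_{e'}^{\otimes2}/\norm{\va_{e'}}^2,
\]
which is positive semidefinite with trace one. If $y_i=0$, put $\mPi_i=0$.

Links with $\va_e=0$ have coinciding ends. Their vectors remain zero below, so we ignore them. For any other link $e=\{i,j\}$, put $\theta_{i,e}=y_i/(y_i+y_j)$. Then
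\begin{equation}\label{theta}
\theta_{i,e}\norm{\va_e}^2\le y_i,\qquad \theta_{i,e}\norm{\va_e}\le\sqrt{y_i}.
\end{equation}
Write
\begin{equation}\label{split}
\va_e=\sum_{i\in e}\theta_{i,e}\mPi_i\va_e+\vq_e .
\end{equation}
The remainder $\vq_e$ is a convex combination, with coefficients $\theta_{i,e}u_{e'}$, of the components of $\va_e$ orthogonal to $\va_{e'}$. Whenever such a coefficient is positive, \eqref{theta} gives $\theta_{i,e}\norm{\va_e}\le\norm{\va_{e'}}$. Summing over these terms,
\begin{align}
\norm{\vq_e}^2&\le\sum_{i\in e}\sum_{e'\ni i}\theta_{i,e}u_{e'}\norm{\va_e}^2\sin^2\angle(\va_e,\va_{e'})\notag\\
&\le t_e\le z_i+z_j .\label{rem}
\end{align}

\emph{Step 3: smoothing.} Put $s=\eta^2/d$ and $\sigma^2=2A/(p_{\min}s)$. Every link satisfies $\norm{\vx_i-\vx_j}^2\le\nu(\mX)/p_{\min}\le s\sigma^2$. Apply Lemma~\ref{smooth} to the columns of $\mX$, and let $\mX'$ have columns $T(\vx_i)$. Then
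\begin{equation}\label{disp}
\norm{\mX'-\mX}^2/\beta\le n\sigma^2d/\beta=\eta^2A .
\end{equation}
Let $\mJ_i=\mJ(\vx_i)$, and let $\bar\mJ_e$ be the average of $\mJ$ on the segment from $\vx_i$ to $\vx_j$. By Jensen's inequality, \eqref{jac1} and \eqref{jac2} hold with $\bar\mJ_e$ in place of $\mJ(\vx)$, at both ends of $e$. We have $\va_e(\mX')=\bar\mJ_e\va_e$. By \eqref{split}, this is the sum of
\begin{gather*}
\va_e^{(1)}=\sum_{i\in e}\theta_{i,e}\mJ_i\mPi_i\va_e,\\
\va_e^{(2)}=\sum_{i\in e}\theta_{i,e}(\bar\mJ_e-\mJ_i)\mPi_i\va_e,\qquad \va_e^{(3)}=\bar\mJ_e\vq_e .
\end{gather*}

For the first family, Jensen's inequality, $\va_e^{\otimes2}\preceq\norm{\va_e}^2\mI$ and \eqref{theta} give
\[
(\va_e^{(1)})^{\otimes2}\preceq\sum_{i\in e}y_i\,\mJ_i\mPi_i^2\mJ_i^\T .
\]
Since $\Tr\mPi_i^2\le1$, we get $N(\va^{(1)})\le\nu(\mX)/(1-\eta)^2$.

For the second family, \eqref{jac2} and \eqref{theta} give $(\va_e^{(2)})^{\otimes2}\preceq5s\sum_{i\in e}y_i\mC_i$. Hence $N(\va^{(2)})\le5sd\,\nu(\mX)\le10\eta^2A$.

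For the third family, \eqref{jac1} and \eqref{rem} bound $(\va_e^{(3)})^{\otimes2}$ both by $6(z_i+z_j)\mC_i$ and by $6(z_i+z_j)\mC_j$. A convex combination of these bounds is $6(z_i\mC_i+z_j\mC_j)$. Hence $N(\va^{(3)})\le6\eta^2A$ by \eqref{duals}.

Subadditivity and \eqref{disp} now yield
\begin{align*}
\sqrt{N(\mX')}&\le\frac{\sqrt{\nu(\mX)}}{1-\eta}+(\sqrt{10}+\sqrt6)\,\eta\sqrt A,\\
\frac{\norm{\mX'-\mX_0}}{\sqrt\beta}&\le\frac{\norm{\mX-\mX_0}}{\sqrt\beta}+\eta\sqrt A .
\end{align*}
By the triangle inequality in $\R^2$ and \eqref{prox},
\[
N(\mX')+\frac1\beta\norm{\mX'-\mX_0}^2\le\big((1-\eta)^{-3/2}+6\eta\big)^2A .
\]
For $\eta\le1/20$, the last factor is at most $(1+8\eta)^2\le1+\epsilon$.
\end{proof}

\subsection{Completion of the Proof}
Fix $\beta$ as in \eqref{beta}. Let $\mathcal S$ be the set of matrices
\[
(1+\epsilon)\mL_\vw-\sum_i\mY_i-\frac1\beta(\mI-\mK)^\T(\mI-\mK)-\mathbf Q,
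\]
where $\mathbf Q\succeq0$ and $(\vw,\mK,\mY_1,\dots,\mY_n)$ satisfies \eqref{sdp1} and \eqref{sdp2}. We must show that $0\in\mathcal S$.

The set $\mathcal S$ is nonempty. It is convex because $(\mI-\mK)^\T(\mI-\mK)$ is matrix convex in $\mK$. It is closed because $\mL_\vw$ is bounded and all subtracted terms are positive semidefinite, so a convergent sequence in $\mathcal S$ has bounded variables.

Suppose that $0\notin\mathcal S$. Strict separation gives a symmetric $\mZ$ with $\sup_{\mathbf S\in\mathcal S}\Tr(\mZ\mathbf S)<0$. Since $\mathbf Q$ is arbitrary, $\mZ\succeq0$. Every $\mathbf S\in\mathcal S$ satisfies $\mathbf S\preceq4\mI$, so the supremum stays negative when a small positive multiple of $\mI$ is added to $\mZ$. We may thus write $\mZ=\mX_0^\T\mX_0$ with $\mX_0$ invertible.

Take $\mX'$ from Lemma~\ref{key}, matrices $\mY'_i$ attaining $N(\mX')$, and $\vw$ attaining $\nu(\mX_0)$. Set $\mK^\T=\mX_0^{-1}\mX'$, $\mY_i=\mX_0^{-1}\mY_i'(\mX_0^{-1})^\T$ and $\mathbf Q=0$. Since $\sqrt{p_e}\,\mK^\T\vb_e=\mX_0^{-1}\va_e(\mX')$, constraints \eqref{sdp1} and \eqref{sdp2} hold. The resulting $\mathbf S\in\mathcal S$ satisfies
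\[
\Tr(\mZ\mathbf S)=(1+\epsilon)\nu(\mX_0)-N(\mX')-\frac1\beta\norm{\mX'-\mX_0}^2\ge0,
\]
a contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{scheme}}\label{appB}
We use the parameters of Algorithm~\ref{alg}. Locality was checked in Remark~\ref{islocal}. If the algorithm stops in step 3, its output is optimal. Suppose that it stops in step 4. Every degree is below $\Lambda$, and every feasible weight is at most $1$, so \eqref{lazy} gives $\gamma(\vw)\ge\mu^*/(2\Lambda)$. Since $r<6R\le120(\ln\Lambda)/\epsilon$, this implies \eqref{schemebound}.

Assume from now on that $\ell\ge1$ and that the diameter exceeds $r$. Let $\beta=\beta(\Lambda,\eta)$, which bounds the value of \eqref{sdp} on every cluster. Since $\ell\ge r/(12R)$,
\begin{equation}\label{tdef}
t:=\frac{\sqrt{p_{\max}\beta}}{\ell}\le\frac{C\sqrt{\kappa\Lambda}\,\ln^2\Lambda}{\epsilon^4r}.
\end{equation}
Let $\vv\in\cW$ satisfy $\mu(\vv)=\mu^*$.

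\emph{Step 1: the optimal gap is small.} For any device $i$, \eqref{padeq} provides $k\in[R]$ with $|B(i,2k\ell)|\le2|B(i,(2k-2)\ell)|$. Consider the vector that equals $1$ on the smaller ball, falls linearly to $0$ at distance $2k\ell$, and is zero beyond. It changes only on links inside the larger ball, and by at most $1/(2\ell)$ on each. These links have total $\vv$-weight at most $|B(i,2k\ell)|$. The Rayleigh quotient of the vector is therefore at most $p_{\max}/\ell^2$.

Two devices at distance greater than $r$ give disjoint balls. Their vectors are orthogonal, both in the usual inner product and with respect to $\mL_\vv$. Hence
\begin{equation}\label{small}
\mu^*\le p_{\max}/\ell^2=t^2/\beta .
\end{equation}

\emph{Step 2: a partition of unity.} We turn the random partitions into a slowly varying partition of unity, as in \cite{leenaor}. Let $\avg$ denote the average over the $mR$ partitions $\omega$. By Lemma~\ref{pad}, Hoeffding's inequality over the $m$ draws, and a union bound, with probability at least $1-Me^{-2m\eta^2}\ge1-\eta$ every device is padded in a fraction at least $1-2\eta$ of the partitions. Assume that this event holds.

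Let $D_i^\omega$ be the distance from $i$ to the complement of its cluster, with $D_i^\omega=\infty$ if the complement is empty. Put
\[
\chi_i^\omega=\min\Big\{1,\frac{D_i^\omega-1}\ell\Big\},\qquad \varphi_i^\omega=\frac{\chi_i^\omega}{\avg\chi_i^\omega}.
\]
The function $\chi^\omega$ equals $1$ at padded devices and $0$ at both ends of every cut link. It changes by at most $1/\ell$ across any link. Also, $\avg\chi_i^\omega\ge1-2\eta\ge1/2$. Thus, for each link $\{i,j\}$,
\begin{equation}\label{unity}
\avg\varphi_i^\omega=1,\quad \varphi_i^\omega\le\frac1{1-2\eta},\quad|\varphi_i^\omega-\varphi_j^\omega|\le\frac6\ell .
\end{equation}

\emph{Step 3: gluing the clusters.} Let $\vf\perp\one$ be a unit vector with $\cE_{\bar\vw}(\vf)=\mu(\bar\vw)$. Obtain $\vh^\omega$ by applying the matrix $\mK$ of each cluster of $\omega$ to the restriction of $\vf$. The restriction of $\vv$ to a cluster is feasible there. Summing \eqref{cert} over clusters and averaging gives
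\begin{align}
&\avg\Big[\sum_{e\text{ uncut}}p_ev_e(\vb_e^\T\vh^\omega)^2+\frac1\beta\norm{\vh^\omega-\vf}^2\Big]\notag\\
&\qquad\le(1+\eta)\mu(\bar\vw).\label{sumcert}
\end{align}
Define $h_i=\avg\varphi_i^\omega h_i^\omega$ and $H=\frac{1+\eta}{1-2\eta}\mu(\bar\vw)$. Jensen's inequality, \eqref{unity} and \eqref{sumcert} give $\norm{\vh-\vf}^2\le\beta H$.

For $e=\{i,j\}$, the first identity in \eqref{unity} gives
\begin{align*}
h_i-h_j={}&\avg\big[\varphi_i^\omega(h_i^\omega-h_j^\omega)\big]\\
&+\avg\big[(\varphi_i^\omega-\varphi_j^\omega)(h_j^\omega-f_j)\big].
\end{align*}
The square of the first term is at most $\avg[\varphi_i^\omega(h_i^\omega-h_j^\omega)^2]$, and $\varphi_i^\omega=0$ when $e$ is cut. Summed with the coefficients $p_ev_e$, these squares total at most $H$. The square of the second term is at most $36\ell^{-2}\avg(h_j^\omega-f_j)^2$. Since $\sum_{e\ni j}p_ev_e\le p_{\max}$, the corresponding total is at most $36t^2H$. Therefore
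\[
\sqrt{\cE_\vv(\vh)}\le(1+6t)\sqrt H .
\]

The projection of $\vh$ on $\one^\perp$ has norm at least $1-\norm{\vh-\vf}$ and at most $\sqrt{\cE_\vv(\vh)/\mu^*}$. Using \eqref{small},
\[
\sqrt{\mu^*}\le\big(1+6t+\sqrt{\beta\mu^*}\big)\sqrt H\le(1+7t)\sqrt H .
\]
Since $\frac{1+\eta}{1-2\eta}\le1+4\eta$, we obtain
\begin{equation}\label{last}
\mu(\bar\vw)\ge\frac{\mu^*}{(1+4\eta)(1+7t)^2}.
\end{equation}

The right side of \eqref{last} is at most $1/\beta\le\eta$, by \eqref{small}. Hence \eqref{lazy} shows that $\gamma(\vw)$ is at least $1-\eta$ times that right side. Outside the event of Step 2, we still have $\gamma(\vw)\ge0$. It follows that
\[
\frac{\gamma^*}{\E\gamma(\vw)}\le\frac{1+4\eta}{(1-\eta)^2}(1+7t)^2\le(1+\epsilon)(1+7t)^2 .
\]
Together with \eqref{tdef}, this proves the theorem. \hfill$\square$

\section{Proof of Proposition~\ref{anyp}}\label{appC}
For $r<6$, the weights $w_e=1/(2M)$ have ratio at most $2M$, which suffices. For $r\ge6$, use the partitions of Section~\ref{cluster} with $\ell=1$, $R=\lfloor r/6\rfloor\ge r/12$ and one draw of ranks. Let $\vw^*$ attain $\mu^*$.

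Fix one partition. Let $S$ be the set of ends of cut links, which is also the set of devices that are not padded, and put $k=2|S|+1$. We construct three vectors $\vu,\vv,\vv'\in\cW$. The first two are supported inside clusters, and the third on cut links.

\emph{Interior modes.} For a cluster $U$, let $\mathcal H\subseteq\R^U$ consist of the vectors that vanish on $U\cap S$ and sum to zero. Extended by zero, such a vector is orthogonal to $\one$ and has no energy on cut links. The restriction of $\vw^*$ to $U$ thus has Rayleigh quotient at least $\mu^*$ on $\mathcal H$. Choose $\vu$ on $U$ to maximize the smallest Rayleigh quotient on $\mathcal H$, arbitrarily if $\mathcal H=\{0\}$. Then $\cE_\vu\ge\mu^*\norm{\cdot}^2$ on $\mathcal H$.

Consequently $\R^U=\mathcal H\oplus\mathcal V$, where $\mathcal V=\{\vf:\mL_\vu\vf\perp\mathcal H\}$. The space $\mathcal V$ contains $\one$ and has dimension at most $|S|+1$. Let $\mathcal F$ be the span of $\mathcal V$ and the coordinate vectors of $U\cap S$, so that $\dim\mathcal F\le k$. Let $\mPi$ be the orthogonal projection on $\mathcal F$. If $\vf_0$ is the $\mathcal H$-component of $\vf\in\R^U$, then
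\begin{equation}\label{interior}
\mu^*\norm{\vf-\mPi\vf}^2\le\mu^*\norm{\vf_0}^2\le\cE_\vu(\vf_0)\le\cE_\vu(\vf).
\end{equation}

\emph{Remaining modes.} On $\mathcal F$ we use the argument for D-optimal designs \cite{kiefer}. For feasible weights $\vv$ on $U$, define the quadratic form
\[
G_\vv(\vx)=\min\{\cE_\vv(\vh):\mPi\vh=\vx\},\qquad\vx\in\mathcal F .
\]
It is concave and upper semicontinuous in $\vv$. All these forms vanish on the image under $\mPi$ of the vectors that are constant on each component of $U$. For strictly positive $\vv$, this image is the entire kernel. Choose $\vv$ to maximize the determinant of $G_\vv$ on the orthogonal complement of this common kernel in $\mathcal F$.

By concavity and optimality, $\det((1-s)G_\vv+sG_{\vw^*})\le\det G_\vv$ on that complement for $s\in[0,1]$. Differentiating at $s=0$ gives $\Tr(G_\vv^{-1}G_{\vw^*})\le k$. Hence
\begin{equation}\label{design}
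G_{\vw^*}\preceq kG_\vv\quad\text{on }\mathcal F .
\end{equation}
If the complement is trivial, \eqref{design} holds for any $\vv$.

\emph{Cut links.} For a cut link $e$, let $v'_e$ be the reciprocal of the larger of the numbers of cut links at its two ends. Then $\vv'\in\cW$ and $v'_e\ge1/k\ge w^*_e/k$. All three vectors can be computed from $r$-views, without knowledge of $\vw^*$ or $k$.

\emph{Combination.} Let $\vf\in\R^M$ be orthogonal to $\one$, and let $\mPi$ act on each cluster separately. By \eqref{design}, there is $\vh$ with $\mPi\vh=\mPi\vf$ whose $\vw^*$-energy inside clusters is at most $k\cE_\vv(\vf)$. By the definition of $\mathcal F$, the vector $\vh$ agrees with $\vf$ on $S$ and is orthogonal to $\one$. Therefore
\[
\mu^*\norm{\mPi\vf}^2\le\mu^*\norm{\vh}^2\le\cE_{\vw^*}(\vh)\le k\cE_\vv(\vf)+k\cE_{\vv'}(\vf).
\]
Adding \eqref{interior} over all clusters gives $\mu(\vu+\vv+\vv')\ge\mu^*/k$.

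The rule outputs the average $\vw$ of $(\vu+\vv+\vv')/6$ over the $R$ partitions. This lies in $\frac12\cW$, so $\gamma(\vw)=\mu(\vw)$. By Lemma~\ref{pad} with $\Lambda=M$, the expected average of $|S|$ is at most $(M\ln M)/R$. Concavity of $\mu$ and Jensen's inequality now give
\[
\E\gamma(\vw)\ge\frac{\mu^*}{6\,(1+2(M\ln M)/R)}\ge\frac{\gamma^*}{6+144(M\ln M)/r}.
\]
This proves the proposition. \hfill$\square$

\end{document}
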